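# Artin's Theorem and Complete Lower Bound Hierarchies for Schrödinger Operators in Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilbert's 17th problem for the Weyl algebra asks whether a positive semidefinite polynomial differential operator becomes a sum of hermitian squares once a denominator is allowed. We give a positive answer for Schrödinger operators $-\Delta+V$ without magnetic field, in any number of variables. For a real rational potential $V$, we prove that $-\Delta+V$ is a sum of hermitian squares in the Weyl skew field if and only if it is nonnegative on test functions supported off some algebraic hypersurface. Then $n+2^{n-1}$ squares suffice in $n$ variables, and the property is decidable when $V$ has rational coefficients. For polynomial potentials that are bounded below, we also construct a hierarchy of semidefinite programs whose values increase to the spectral minimum. It complements the upper bound hierarchy of Klep, Magron and Volčič, and applies to potentials with flat directions.

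*Key words and phrases.* Weyl algebra, Hilbert's 17th problem, sum of hermitian squares, Schrödinger operator, Hardy inequality, ground state energy.

*Mathematics subject classification.* 13J30, 16S32, 35J10, 47L60, 90C22

## 1 Introduction

This paper concerns algebraic certificates of positivity for differential operators. For commutative polynomials the basic result is Artin's solution of Hilbert's 17th problem [Art27]: a nonnegative polynomial is a sum of squares of rational functions. It requires no compactness, no strict positivity and no condition at infinity.

For bounded noncommuting variables, the Positivstellensatz of Helton and McCullough [HM04] leads to convergent semidefinite lower bounds on the spectral minimum [PNA10]. Klep, Magron and Volčič [KMV25] constructed convergent upper bounds. Their method also covers unbounded operators, in particular every hermitian element of the Weyl algebra $\mathcal W_n$. As they point out, sums of squares characterizations of positivity are scarce in the unbounded setting, so their upper bounds generally lack a counterpart from below.

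In the Weyl algebra, denominators cannot be avoided; see [NGA⁺13] for the consequences for bosonic relaxations, and [Ker26] for related gaps in the quantum mechanical bootstrap. Schmüdgen [Sch05] proved a Positivstellensatz with denominators for strictly positive elements whose top degree symbol vanishes only at the origin of phase space. A variant for $n=1$ is in [Sch10], and Cimprič [Cim10] used such certificates to compute eigenvalues. The hypothesis on the symbol fails for every $-\Delta+V$ with $\deg V>2$. The analog of Artin's theorem, with no additional hypotheses, was formulated in [Sch09, Section 4.1] and posed for the Weyl algebra in [SS12, Problem 1].

For Schrödinger operators there is a classical analytic certificate. If a vector field $w$ satisfies $V+\operatorname{div}w-|w|^2\ge0$, then $-\Delta+V$ is nonnegative [Pro60]. Conversely, the Allegretto–Piepenbrink theorem produces such a field from a positive solution [CFKS87]. That field is usually transcendental. There is no evident way to approximate it by a rational one, since the inequality may have no slack at the poles of $V$ or along valleys running to infinity.

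### Contributions

We prove the following for every number of variables $n$.

1. **Artin's theorem.** Let $V$ be a real rational function. Then $-\Delta+V$ is a sum of hermitian squares in the skew field of fractions of $\mathcal W_n$ exactly when it is nonnegative off an algebraic hypersurface. In that case the field $w$ above can be chosen rational, and $n+2^{n-1}$ hermitian squares suffice (Theorem 3). This solves the problem of [SS12] for all second order operators with real coefficients whose principal part is a polynomial multiple of $\Delta$ (Corollary 4).

2. **A decidable criterion.** For these Schrödinger operators, the existence of a certificate is equivalent to an explicit semialgebraic condition on $V$. Denominators containing derivatives, or several denominators, give nothing more than one polynomial denominator.

3. **Complete lower bounds.** Let $V$ be a polynomial that is bounded below. Semidefinite programs with denominators that have no real zeros then give lower bounds converging to the spectral minimum (Theorem 13). If $V$ is a sum of squares, the denominators are the powers of $1+\sum_\alpha(\partial^\alpha V)^2$.

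Magnetic fields, general metrics and operators of higher order are not covered.

The proofs use several classical ideas: IMS localization [CFKS87], the Darboux transformation [Cru55], the rescaling of polynomial potentials behind the uncertainty principle of Fefferman and Phong [Fef83], and families of polynomials closed under differentiation as in Thom's lemma [BCR98]. The main new step is Proposition 12. It shows that localization errors can always be absorbed by adding poles to $w$, even when Hardy's inequality is used with its sharp constant.

## 2 Commutative background

Let $K=\mathbb R(x_1,\dots,x_n)$. For $f,g\in K$ we write $f\le g$ if this holds on a nonempty Zariski open subset of $\mathbb R^n$. It then holds wherever both functions are defined. We call $s\in K$ *bounded* if $s^2\le C$ for a constant $C$. The letter $C$ denotes positive constants that may change between occurrences.

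**Theorem 1** ([Art27, Pfi67]; see [BCR98, Chapter 6])**.** *Let $f,g\in K$ with $g\neq0$.*

(a) *If $f\ge0$, then $f$ is a sum of $2^n$ squares in $K$.*

(b) *If $f\geq0$ wherever $f,g$ are defined and $g>0$, then $f=\sigma_0+\sigma_1g$ with sums of squares $\sigma_0,\sigma_1\in K$.*

**Theorem 2** ([Ste74, Sch91])**.**

(a) *If $f\in\mathbb R[x]$ is positive on $\mathbb R^n$, then $\sigma f=1+\sigma'$ for sums of squares $\sigma,\sigma'\in\mathbb R[x]$.*

(b) *Let $\mathcal A$ be a finitely generated commutative $\mathbb R$-algebra whose set of real points is compact. Every element that is positive at all real points is a sum of squares in $\mathcal A$.*

We also use two standard facts from [BCR98]. First order statements over $\mathbb R$ with rational coefficients are decidable. A bounded semialgebraic function $\mu:(0,\infty)\to[0,\infty)$ with $\mu(0^+)=0$ satisfies $\mu(t)^{2N}\le Ct$ for some integer $N\ge1$.

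## 3 Artin's theorem for Schrödinger operators

### 3.1 Weyl algebra basics and problem statement

The Weyl algebra $\mathcal W_n$ consists of the differential operators on $\mathbb R^n$ with complex polynomial coefficients. Its involution is given by $x_j^*=x_j$ and $\partial_j^*=-\partial_j$. For $f=f^*\in\mathcal W_n$ put
$$\sigma_{\min}(f)=\inf\{\langle fu,u\rangle: u\in\mathcal S(\mathbb R^n),\ \|u\|=1\}.$$
We call $f$ *positive semidefinite* if $\sigma_{\min}(f)\ge0$. By density, the Schwartz space $\mathcal S(\mathbb R^n)$ can be replaced by $C_c^\infty(\mathbb R^n)$.

Let $\mathcal Q_n\supset K$ be the skew field of fractions of $\mathcal W_n$. Finitely many elements of $\mathcal Q_n$ have a common right denominator. Hence $f$ is a sum of hermitian squares in $\mathcal Q_n$ if and only if $c^*fc$ is one in $\mathcal W_n$ for some $0\ne c\in\mathcal W_n$.

For a real vector field $w$ put $R(w)=\operatorname{div}w-|w|^2$. The map $R$ is concave, and
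$$-\Delta+V=\sum_j(\partial_j+w_j)^*(\partial_j+w_j)+V+R(w).\tag{1}$$

The proof will at times treat some variables as parameters. We therefore fix a nonempty set $I\subseteq\{1,\dots,n\}$ of *active* variables. The symbols $\nabla$, $\operatorname{div}$, $\Delta$, $\partial^\alpha$ and $R$ refer to the active variables only, and rational vector fields are elements of $K^I$.

A *family* is a finite set $\mathcal F$ of nonzero real polynomials that contains $x_j$ and all nonzero $\partial_jG$, for $j\in I$ and $G\in\mathcal F$. It *covers* $f\in K$ if $f=0$ or $f$ is a quotient of two of its members. Any finite subset of $K$ is covered by some family. Let $\Omega_{\mathcal F}\subseteq\mathbb R^n$ be the set where no member of $\mathcal F$ vanishes, and define
$$\ell=\Big(\frac{\partial_jG}{G}\Big)_{G\in\mathcal F,\,j\in I},\qquad h=|\ell|^2,\qquad e=\sum_{a,b}\Big|\nabla\frac{\ell_a\ell_b}{h}\Big|^2,\qquad w_{\mathcal F}=\frac{\nabla h}{4h}.\tag{2}$$
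These are rational, and $h>0$ on $\Omega_{\mathcal F}$. Informally, $h^{-1/2}$ is the length scale on which the members of $\mathcal F$ vary, and $e/h$ is small where their zero set looks like a single hyperplane at that scale.

We say that $U\in K$ satisfies the *wall condition* for $\mathcal F$ if $U$ is defined on $\Omega_{\mathcal F}$ and

(W1) $U\le Ch$ for some constant $C$;

(W2) $\limsup\,(U-R(w_{\mathcal F}))/h\le0$ along every sequence in $\Omega_{\mathcal F}$ on which $e/h\to0$.

**Theorem 3.** *Let $V\in K$, let all variables be active, and let $H=-\Delta+V$. The following are equivalent:*

(i) *there is a nonempty Zariski open set $\Omega\subseteq\mathbb R^n$, on which $V$ is defined, such that $\langle Hu,u\rangle\ge0$ for all $u\in C_c^\infty(\Omega)$;*

(ii) *there are $c_1,\dots,c_p\in\mathcal W_n$, not all zero, such that $\sum_ic_i^*Hc_i$ is a positive semidefinite element of $\mathcal W_n$;*

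(iii) *$-V$ satisfies the wall condition for some (equivalently, every) family that covers it;*

(iv) *$V+R(w)\ge0$ for some $w\in K^n$;*

(v) *$qHq$ is a sum of $n+2^{n-1}$ hermitian squares in $\mathcal W_n$ for some $0\ne q\in\mathbb R[x]$;*

(vi) *$H$ is a sum of hermitian squares in $\mathcal Q_n$.*

**Corollary 4.**

(a) *Let $f=f^*\in\mathcal W_n$ be a second order operator with real coefficients and principal part $-a\Delta$, where $0\neq a\in\mathbb R[x]$. If $f$ is positive semidefinite, then $qfq$ is a sum of hermitian squares in $\mathcal W_n$ for some $0\ne q\in\mathbb R[x]$.*

(b) *Given $V\in\mathbb Q(x_1,\dots,x_n)$, it is decidable whether $-\Delta+V$ is a sum of hermitian squares in $\mathcal Q_n$.*

Multiplication by $q$ has trivial kernel in $L^2(\mathbb R^n)$. So (a) also meets the kernel condition in Schmüdgen's first version of Artin's theorem [Sch09, (12)–(13)]. The proofs occupy the rest of this section.

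### 3.2 Rescaling near walls

If $\partial_jG\ne0$, then $\partial_k\ell_{G,j}=\ell_{G,j}(\ell_{\partial_jG,k}-\ell_{G,k})$. Hence there are homogeneous quadratic maps $Q_k$ with
$$\partial_k\ell=Q_k(\ell),\qquad k\in I.\tag{3}$$
Also, $\partial^\alpha G/G$ is zero or a product of $|\alpha|$ entries of $\ell$. It follows that
$$|\partial^\alpha G/G|\le h^{|\alpha|/2},\qquad|\partial^\alpha\ell|\le C_\alpha h^{(1+|\alpha|)/2},\qquad|\partial^\alpha h|\le C_\alpha h^{1+|\alpha|/2}.\tag{4}$$
The unit vector $\xi=\ell/\sqrt h$ satisfies $e=2\sum_a|\nabla\xi_a|^2$, so
$$\frac eh=2\sum_{k\in I}\big|Q_k(\xi)-(\xi\cdot Q_k(\xi))\,\xi\big|^2.\tag{5}$$
In particular, $e/h$ is bounded.

Given a sequence of points $x_m\in\Omega_{\mathcal F}$, put
$$r_m=h(x_m)^{-1/2},\qquad f_m(y)=\frac{f(x_m+r_my)}{f(x_m)}\quad(y\in\mathbb C^I)$$
for every $f\in K$ that is defined and nonzero at these points.

**Lemma 5.** *After passing to a subsequence, $G_m$ converges to a polynomial $G_\infty$ with $G_\infty(0)=1$, for every $G\in\mathcal F$. If $e/h\to0$ along the sequence, then there are $0\ne\nu\in\mathbb R^I$ and integers $k(G)\ge0$ such that*
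$$G_\infty=L^{k(G)},\qquad L(y)=1+\nu\cdot y.$$

*Proof.* By (4), the coefficients of $G_m$ are bounded. This gives the first claim. Near $y=0$, the functions $r_m\ell(x_m+r_my)$ converge to $\ell^\infty=(\partial_jG_\infty/G_\infty)_{G,j}$. This limit solves (3), and $\xi^0=\ell^\infty(0)$ is a unit vector.

If $e/h\to0$, then (5) gives $Q_k(\xi^0)=-\nu_k\xi^0$ for some $\nu\in\mathbb R^I$. Thus $\xi^0/L$ also solves (3). By uniqueness for ordinary differential equations along rays, $\ell^\infty=\xi^0/L$. In other words, $\nabla G_\infty/G_\infty=\xi^0_G/L$ with constant vectors $\xi_G^0$, not all zero.

If $\nu=0$, some $G_\infty$ would be a nonconstant exponential. So $\nu\neq0$. Symmetry of the second derivatives of $\log G_\infty$ now gives $\xi_G^0=k(G)\nu$ for a real number $k(G)$. Hence $G_\infty=L^{k(G)}$, and $k(G)$ is a nonnegative integer because $G_\infty$ is a polynomial. ∎

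A subsequence as in the second part of Lemma 5 is called a *wall sequence*. Along it, $f\in K$ *has exponent* $k(f)\in\mathbb Z$ if $f_m\to L^{k(f)}$ locally uniformly on $\{y\in\mathbb C^I:L(y)\ne0\}$. All derivatives then converge as well. Exponents add under multiplication, and every nonzero function covered by $\mathcal F$ has an exponent.

**Lemma 6.** *The following hold along a wall sequence for $\mathcal F$.*

(a) *$k(h)=-2$ and $R(w_{\mathcal F})/h\to|\nu|^2/4$.*

(b) *If $h_0$ is defined by (2) for a family $\mathcal F_0\subseteq\mathcal F$, then $h_0$ has exponent $0$ or $-2$.*

(c) *Suppose that $\mathcal F$ covers $s\in K$ and all $\partial_ls$, $l\in I$. If $g=\partial_js\ne0$ and $|\partial_ls(x_m)|\le|g(x_m)|$ for all $l\in I$ and all $m$, then $k(g)\ne-1$.*

*Proof.* (a), (b): We have
$$r_m^2h_0(x_m+r_my)\to|\nu|^2L^{-2}\sum_{G\in\mathcal F_0}k(G)^2.$$
If the sum is positive, then $k(h_0)=-2$. This is the case for $\mathcal F_0=\mathcal F$, because the left side then equals $1$ at $y=0$. Consequently $r_mw_{\mathcal F}(x_m+r_my)\to-\nu/(2L)$, which gives (a).

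If the sum is zero, then each nonzero term $(\partial_jG/G)^2$ of $h_0$ has exponent $0$. The function $(h_0)_m$ is a convex combination of these rescaled terms, so it tends to $1$.

(c): After passing to a subsequence, $\partial_ls(x_m+r_my)/g(x_m)\to\beta_lL^{k_l}$ for some $\beta_l\in\mathbb R$ and $k_l\in\mathbb Z$. Suppose $k(g)=-1$.

If $\nu_j\ne0$, restrict to the complex $y_j$-axis. There $g_m$ is the derivative of a rational function, so its integral over a circle around the zero of $L$ vanishes. The integral of the limit $1/L$ does not vanish, a contradiction.

If $\nu_j=0$, then $\partial_l\partial_js=\partial_j\partial_ls$ gives $\partial_lL^{-1}=\partial_j(\beta_lL^{k_l})=0$ for all $l\in I$. This contradicts $\nu\ne0$. ∎

### 3.3 Positivity implies the wall condition

**Proposition 7.** *If condition (ii) of Theorem 3 holds, then $-V$ satisfies the wall condition for every family $\mathcal F$ that covers it.*

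*Proof.* Call a continuous function $U$ on an open set $O\subseteq\mathbb R^n$ *admissible* if there is a nonzero tuple $c=(c_i)$ in $\mathcal W_n$ with
$$\sum_i\int\big(|\nabla c_iv|^2-U|c_iv|^2\big)\ge0\qquad\text{for all }v\in C_c^\infty(O).\tag{6}$$
Affine changes of variables keep $c$ in a fixed finite-dimensional space. So after any sequence of such changes we may normalize the tuples and assume that they converge to a nonzero tuple.

*Step 1.* If $U$ is admissible, then $r_m^2U(x_m+r_my)$ cannot tend to $+\infty$ uniformly on a ball $B$ with $x_m+r_mB\subseteq O$, for any points $x_m$ and numbers $r_m>0$. Otherwise (6), written in the variable $y$, would force the limiting tuple to annihilate $C_c^\infty(B)$. That tuple would then be zero.

*Step 2.* Suppose that $\gamma t^k$, with $\gamma>0$, is admissible on the half-space $\{(t,y'):t>0\}$. We claim that $k=-2$ and $\gamma\le1/4$.

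If $k\ne-2$, we contradict Step 1 by rescaling around $(r_m,0)$ with $r_m\to0$ or $r_m\to\infty$. So let $k=-2$, and suppose $\gamma>1/4$. Dilating $y'$ by factors tending to infinity yields a nonzero tuple $c$ with
$$\sum_i\int\big(|\partial_tc_iv|^2-\gamma t^{-2}|c_iv|^2\big)\ge0.\tag{7}$$
Dilating $t$ and passing to the limit, we may assume that $c$ is homogeneous in $t$, say of degree $d$. This means that $c_i(t^\zeta\varphi(y'))=t^{\zeta+d}\,c_i(\zeta)\varphi$, where the $c_i(\zeta)$ are polynomials in $\zeta$ with coefficients in $\mathcal W_{n-1}$, not all zero.

Choose $\zeta=\frac12-d+\mathrm i\tau$ with $\tau$ real and $\tau^2<\gamma-\frac14$, and a test function $\varphi$, such that some $c_i(\zeta)\varphi\ne0$. Let $0\ne\chi\in C_c^\infty(\mathbb R)$ and $v=t^\zeta\chi(T^{-1}\log t)\varphi(y')$. As $T\to\infty$, the left side of (7) equals
$$T\Big(\big(\tfrac14+\tau^2-\gamma\big)\|\chi\|^2\sum_i\|c_i(\zeta)\varphi\|^2+O(1/T)\Big).$$
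This is eventually negative, which proves the claim.

*Step 3.* By hypothesis, $U=-V$ is admissible on $\Omega_{\mathcal F}$. If (W1) fails, choose $x_m$ with $U/h\to+\infty$. By Lemma 5, along a subsequence we have $U_m\ge1/2$ on a fixed ball $B$ with $x_m+r_mB\subseteq\Omega_{\mathcal F}$. This contradicts Step 1.

If (W2) fails, then by (W1) and Lemma 6(a) there is a wall sequence along which $U/h$ tends to a finite number $\gamma>|\nu|^2/4$. Passing to the limit in (6) shows that $\gamma L^{k(U)}$ is admissible on $\{L>0\}$. Here $L=|\nu|t$, where $t$ is the distance to the boundary. Step 2 gives $k(U)=-2$ and $\gamma\le|\nu|^2/4$, a contradiction. ∎

### 3.4 From the wall condition to rational vector fields

Let the set $I$ again be arbitrary, and put
$$\mathcal C=\{U\in K: U\le R(w)\text{ for some }w\in K^I\}.$$
This set is convex because $R$ is concave. Let $\mathcal E$ be the cone of finite sums $\sum_i|\nabla s_i|^2$ with bounded $s_i\in K$. The function $e$ in (2) belongs to $\mathcal E$.

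We call $w\in K^I$ *absorbing* if $R(w)+\mathcal E\subseteq\mathcal C$. By convexity, it suffices that $R(w)+|\nabla s|^2\in\mathcal C$ for every bounded $s$.

**Lemma 8.** *Let $w$ be absorbing, and let*
$$\mathcal N=\{Z\in K: R(w)+tZ\in\mathcal C\text{ for all }t\in\mathbb R\}.$$
*Then $\mathcal N$ is a module over the ring of bounded rational functions. It contains $\mathcal E$, and it contains $\mathcal Ls:=\Delta s-2w\cdot\nabla s$ for every bounded $s\in K$.*

*Proof.* By convexity, $\mathcal N$ is a real vector space, and it clearly contains $\mathcal E$. To prove $Z\in\mathcal N$, it suffices to find for each $t$ some $E\in\mathcal E$ with $R(w)+tZ-E\in\mathcal C$. Indeed, we can then average with $R(w)+E\in\mathcal C$.

The identity $R(w+t\nabla s)=R(w)+t\mathcal Ls-t^2|\nabla s|^2$ therefore gives $\mathcal Ls\in\mathcal N$.

Next let $Z\in\mathcal N$ and $|s|\le1/2$. Choose $w_\pm$ with $R(w_\pm)\ge R(w)\pm tZ$, and put $\rho=(1+s)/2$ and $\delta=w_+-w_-$. Since $\rho(1-\rho)\geq 3/16$,
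$$\begin{aligned}R\big(\rho w_++(1-\rho)w_-\big)&=\rho R(w_+)+(1-\rho)R(w_-)+\nabla\rho\cdot\delta+\rho(1-\rho)|\delta|^2\\&\ge R(w)+tsZ-|\nabla s|^2.\end{aligned}$$
Hence $sZ\in\mathcal N$. ∎

**Proposition 9.** *If $U$ satisfies the wall condition for $\mathcal F$ and $w_{\mathcal F}$ is absorbing, then $U\in\mathcal C$.*

*Proof.* Put $z_0=(U-R(w_{\mathcal F}))/h$. We may assume that $z_0$ is positive somewhere, since otherwise $U\le R(w_{\mathcal F})$.

*Step 1: a majorant that is small in absolute value.* Let $\mu(t)$ be the supremum of $\max(z_0,0)$ over the points of $\Omega_{\mathcal F}$ with $e/h\le t$, and let $\mu(t)=0$ if there are none. This function is semialgebraic. It is bounded by (W1) and (4), and $\mu(0^+)=0$ by (W2). So there are $N\geq1$ and $C$ such that $M=Ce/h$ satisfies $z_0^{2N}\le M$ wherever $z_0>0$. In particular $e\ne0$.

By Theorem 1(b), $M-z_0^{2N}=\sigma_0+\sigma_1z_0$ with sums of squares $\sigma_0,\sigma_1$. Define
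$$z=\frac{2Mz_0}{M+\sigma_0+z_0^{2N}}.$$
Then
$$z-z_0=\frac{\sigma_1z_0^2}{M+\sigma_0+z_0^{2N}}\ge0,\qquad|z|\le\frac{2M|z_0|}{M+z_0^{2N}}\le2M^{1/(2N)}.$$
Thus $z\ne0$ is bounded, $z^{2N}\le Ce/h$, and $U\le R(w_{\mathcal F})+zh$. It remains to show that $zh\in\mathcal N$, where $\mathcal N$ and $\mathcal L$ are as in Lemma 8 for $w=w_{\mathcal F}$.

*Step 2: a finite list of elements of $\mathcal N$.* Write $e=\sum_ig_i^2$, where the $g_i$ are the nonzero first derivatives of the functions $\ell_a\ell_b/h$. Choose a family $\tilde{\mathcal F}\supseteq\mathcal F$ that covers these functions, all $g_i$, and $z$. Let $\tilde h\ge h$ and $\tilde e$ be defined by (2) for $\tilde{\mathcal F}$. Let $S$ consist of
$$z,\qquad h/\tilde h,\qquad u_{i,p}=\frac{g_i^2}{h\,z^p}\quad(0\le p<2N).$$
Let $Z_1,Z_2,\dots$ list the finitely many functions
$$\tilde e,\qquad\mathcal L\frac u{1+u^2},\qquad\Big|\nabla\frac1{1+u^2}\Big|^2\qquad(u\in S).$$
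They belong to $\mathcal N$ by Lemma 8. We will prove that
$$(zh)^2\le C\sum_lZ_l^2.\tag{8}$$
This suffices: the functions $s_l=zhZ_l/\sum_jZ_j^2$ are then bounded, and $zh=\sum_ls_lZ_l\in\mathcal N$.

*Step 3: proof of (8).* If (8) fails, there is a sequence in $\Omega_{\tilde{\mathcal F}}$ along which $Z_l/(zh)\to0$ for every $l$. Since $|z|h\le C\tilde h$, we get $\tilde e/\tilde h\to0$. So we may assume that it is a wall sequence for $\tilde{\mathcal F}$. Every $u\in S$ then has an exponent, and
$$\frac{\mathcal Lu}{u\tilde h}\to\kappa(u)|\nu|^2,\qquad\kappa(u)=k(u)\Big(k(u)-1-\frac{k(h)}2\Big).\tag{9}$$
We claim that, along a subsequence, some $u\in S$ stays bounded and satisfies
$$\kappa(u)\ne0,\qquad|z|h\le C|u|\tilde h.\tag{10}$$
By Lemma 6(b) there are three cases.

- If $k(h)=0$, take $u=h/\tilde h$. Then $k(u)=2$ and $\kappa(u)=2$.

- If $k(h)=-2$ and $k(z)\ne0$, take $u=z$. Then $\kappa(u)=k(z)^2$.

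- If $k(h)=-2$ and $k(z)=0$, pass to a subsequence on which one fixed $|g_i|$ is the largest, and on which all $|u_{i,p}/z|$ converge in $[0,\infty]$. The limit for $p=2N-1$ is nonzero, because $z^{2N}\le Cg_i^2/h$. Take the least $p$ with a nonzero limit, and let $u=u_{i,p}$. If $p=0$, then $u\le e/h$ is bounded. If $p>0$, then $u=u_{i,p-1}/z\to0$. Finally, $\kappa(u)=(2k(g_i)+2)^2\ne0$ by Lemma 6(c).

This proves the claim. Pass to a subsequence on which $u\to u_\infty\in\mathbb R$.

If $u_\infty\ne0$, then $|\nabla(1+u^2)^{-1}|^2/\tilde h$ has a positive limit, since $k(u)\ne0$. If $u_\infty=0$, then $u/(1+u^2)$ has the same exponent as $u$, and (9) remains true with $\mathcal Lu$ replaced by $\mathcal L\frac u{1+u^2}$. In either case, (10) shows that some $Z_l/(zh)$ stays away from zero. This is a contradiction. ∎

### 3.5 Every rational vector field is absorbing

We begin with a single active variable, and write $'$ for the derivative. Thus $R(a)=a'-a^2$ for $a\in K$.

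**Lemma 10.** *If $|I|=1$, then $0$ is absorbing.*

*Proof.* Let $s$ be bounded with $g=s'\ne0$, and let $\mathcal F$ cover $g$. For $G\in\mathcal F$ of degree $d$ in the active variable, put $b_k=G^{(k+1)}/G^{(k)}$, so that $b_d=0$. For $k<d$,
$$R(-b_k/2)=\tfrac14b_k^2-\tfrac12b_kb_{k+1}\ge\tfrac18b_k^2-\tfrac12b_{k+1}^2.$$
A convex combination with weights proportional to $8^k$ shows that a positive multiple of $(G'/G)^2$ lies in $\mathcal C$. Averaging over $G$ gives $\delta h\in\mathcal C$ for some $\delta>0$.

Let $H_p$ be the Hermite polynomial of degree $p$, and let $\omega(t)=t-H_p'(t)/H_p(t)$. Hermite's equation says that $d\omega/dt-\omega^2=2p+1-t^2$. Therefore, using (4),
$$R\Big(\frac{g'}{2g}+\omega(s)g\Big)=R\Big(\frac{g'}{2g}\Big)+(2p+1-s^2)g^2\ge-Ch+(2p+1-s^2)g^2,$$
with $C$ independent of $p$. A convex combination with $\delta h$ gives $\frac\delta{C+\delta}(2p+1-s^2)g^2\in\mathcal C$. For large $p$ this function is at least $g^2$. ∎

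The field $w_{\mathcal F}$ attains the sharp Hardy constant at every wall, so the averaging in this proof has no room to work for it. A Darboux transformation creates that room.

**Lemma 11.** *If $|I|=1$, then $w_{\mathcal F}$ is absorbing for every family $\mathcal F$.*

*Proof.* Let $s$ be bounded with $g=s'\ne0$. Put $a=w_{\mathcal F}$ and $b=g'/g-a$. For $0\neq\psi\in K$, direct expansion gives
$$R\Big(a-\frac{g^2}\psi\Big)-R(a)-g^2=\frac{g^2}{\psi^2}\Big(R(b+\psi)-R(b)-g^2\Big).$$
So it suffices to show that $R(b)+g^2\in\mathcal C$. A field $b+\psi$ witnessing this has $\psi\ne0$, because $g\neq0$.

Let $\tilde{\mathcal F}\supseteq\mathcal F$ cover $s$ and $g$, with associated functions $\tilde h$ and $\tilde e$. We claim that
$$R(b)\le\tfrac12R(w_{\tilde{\mathcal F}})+C\tilde e\tag{11}$$
for some $C$. By (4), both $|R(b)|$ and $|R(w_{\tilde{\mathcal F}})|$ are $O(\tilde h)$. So if (11) fails for every $C$, there is a wall sequence for $\tilde{\mathcal F}$ on which $R(b)>\frac12R(w_{\tilde{\mathcal F}})$. Along it,
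$$R(b)/\tilde h\to-\theta(\theta+1)\nu^2,\qquad\theta=k(g)-k(h)/4.$$
By Lemma 6(b) and (c), $\theta\in\frac12\mathbb Z$ and $\theta\ne-\frac12$. Hence this limit is at most $0$. But $\frac12R(w_{\tilde{\mathcal F}})/\tilde h\to\nu^2/8>0$ by Lemma 6(a). This proves (11).

By Lemma 10, $2C\tilde e+2g^2\in\mathcal C$. Averaging with $R(w_{\tilde{\mathcal F}})$ gives $R(b)+g^2\in\mathcal C$. ∎

**Proposition 12.** *For every $I$, every $w\in K^I$ is absorbing.*

*Proof.* We have
$$R(w)+|\nabla s|^2=\sum_{j\in I}\big(\partial_jw_j-w_j^2+(\partial_js)^2\big),$$
and each summand can be treated separately. So we may assume $|I|=1$.

Let $a\in K$ and let $s$ be bounded; we may assume that both are nonzero. Choose $\mathcal F$ covering $a$, $R(a)$ and $s$. By Lemma 11 and Proposition 9, it suffices to check the wall condition for $U=R(a)+(s')^2$.

We have $|a'|\le2|a|\sqrt h$ and $|s'|\le2|s|\sqrt h$. This gives (W1).

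For (W2), take a wall sequence on which $s\to s_\infty$ and $a/\sqrt h\to\alpha\in[-\infty,\infty]$. The functions $s(x_m+r_my)$ converge to $s_\infty L^{k(s)}$, which must be bounded on the real half-line $L>0$. Hence $s_\infty k(s)=0$, and so $(s')^2/h\to0$.

If $\alpha$ is infinite, then $R(a)/h\to-\infty$. Otherwise, with $k=k(a)$,
$$r_m^2R(a)(x_m+r_my)\to\alpha k\nu L^{k-1}-\alpha^2L^{2k}.$$
Since $\mathcal F$ covers $R(a)$, this limit is a multiple of a single power of $L$. So $\alpha=0$, $k=0$ or $k=-1$. Its value at $y=0$ is then $0$, $-\alpha^2$ or $-\alpha\nu-\alpha^2$, and each of these is at most $\nu^2/4$. By Lemma 6(a), (W2) holds. ∎

*Proof of Theorem 3.* (i)⇒(ii): Choose $0\ne g\in\mathbb R[x]$ such that $gV$ is a polynomial and $\{g\ne0\}\subseteq\Omega$. Let $\chi$ be smooth on $\mathbb R$, zero near $0$ and equal to $1$ outside $[-1,1]$. For $v\in C_c^\infty(\mathbb R^n)$, the functions $u_\delta=\chi(g/\delta)g^2v$ lie in $C_c^\infty(\Omega)$. As $\delta\to0$, they converge to $g^2v$ in $C^1$, and $V|u_\delta|^2\to Vg^4|v|^2$ boundedly. Hence $g^2Hg^2\in\mathcal W_n$ is positive semidefinite.

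(ii)⇒(iii), for every covering family, is Proposition 7.

(iii)⇒(iv), from any one family, follows from Propositions 9 and 12.

(iv)⇒(i) follows from (1).

(iv)⇒(v): By Theorem 1(a), $V+R(w)$ is a sum of $2^n$ squares in $K$, hence of $2^{n-1}$ hermitian squares in $\mathbb C(x)$. Insert this into (1), and let $q$ be a common denominator of all rational functions involved.

(v)⇒(vi)⇒(ii) follow from the description of sums of hermitian squares in $\mathcal Q_n$ in Section 3.1. ∎

*Proof of Corollary 4.* (a) Since $f$ is hermitian with real coefficients, $f=-\operatorname{div}(a\nabla)+b$ for some $b\in\mathbb R[x]$. Testing on $e^{\mathrm i\tau x_1}v$ with $\tau\to\infty$ gives $a\ge0$. On $\{a\ne0\}$ we have
$$f=\sqrt a\,(-\Delta+V)\sqrt a,\qquad V=\frac ba+\frac{\Delta\sqrt a}{\sqrt a}\in K.$$
So $-\Delta+V$ satisfies (i). Take $w$ as in (iv) and put $\tilde w=w+\nabla a/(2a)$. Then (1) becomes
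$$f=\sum_j(\partial_j+\tilde w_j)^*\,a\,(\partial_j+\tilde w_j)+a\,(V+R(w)).$$
Apply Theorem 1(a) to $a$ and to the last term, and clear denominators.

(b) A family covering $-V$ can be computed, and (W1) and (W2) are first order statements with rational coefficients. ∎

## 4 A complete hierarchy of lower bounds

A denominator with real zeros can hide negative spectrum; see Example 15. To bound $\sigma_{\min}$ from below, we therefore use denominators without real zeros.

Let $V\in\mathbb R[x]$ be bounded below. After adding a constant, $V$ is positive. By Theorem 2(a), there is then $q_0\in\mathbb R[x]$ without real zeros such that $q_0^2V$ is a sum of squares, namely $q_0=\sigma$. If $V$ is itself a sum of squares, take $q_0=1$. From now on all variables are active.

**Theorem 13.** *Let $V,q_0\in\mathbb R[x]$, where $q_0$ has no real zeros and $q_0^2V$ is a sum of squares in $\mathbb R[x]$. Put $H=-\Delta+V$,*
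$$q=1+\sum_{|\alpha|\geq0}(\partial^\alpha V)^2,\qquad c_k=q_0q^k,$$
*and*
$$\gamma_k=\sup\{\lambda\in\mathbb R: c_k(H-\lambda)c_k\text{ is a sum of hermitian squares in }\mathcal W_n\}.\tag{12}$$
*Then $(\gamma_k)_k$ is nondecreasing and converges to $\sigma_{\min}(H)$.*

Top degree symbols cannot cancel in a sum of hermitian squares. The degrees of the squares in (12) are therefore bounded, and (12) is a finite semidefinite program.

*Proof.* Multiplying a certificate by $q$ on both sides gives $\gamma_k\le\gamma_{k+1}$. Multiplication by $c_k$ is a bijection of $C_c^\infty(\mathbb R^n)$, so $\gamma_k\le\sigma_{\min}(H)$. Fix $\lambda<\lambda'<\sigma_{\min}(H)$. We show that $\gamma_k\ge\lambda$ for large $k$.

*Step 1: a compactification adapted to $V$.* Consider the space of pairs $(\tau,P)$, where $\tau\in\mathbb R$ and $P$ is a real polynomial of degree at most $\max(\deg V,0)$. Give it the norm
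$$\|(\tau,P)\|^2=\tau^2+\sum_\alpha\partial^\alpha P(0)^2,$$
and let $\mathbb P$ be its projective space. The group $\mathbb R^n$ acts smoothly on $\mathbb P$ by $T_y[\tau:P]=[\tau:P(\cdot+y)]$. Put $\iota(x)=T_x[1:V]$, and let $X\subseteq\mathbb P$ be the real Zariski closure of $\iota(\mathbb R^n)$. It is compact and invariant.

Every point $[1:P]\in X$ lies in $\iota(\mathbb R^n)$. Indeed, orbits of unipotent groups on complex affine varieties are closed [Ros61], so $P=V(\cdot+a)$ with $a\in\mathbb C^n$. Since $P$ is real, $V$ is invariant under translation by $a-\bar a$. Being a polynomial, it is invariant under all complex multiples of this vector. Thus $P=V(\cdot+\operatorname{Re}a)$.

Let $\mathcal A_0$ be the algebra of functions $F/\|\cdot\|^{2d}$ on $\mathbb P$, where $F$ is a form of degree $2d$. It is finitely generated, and its set of real points is $\mathbb P$. By the Weierstrass theorem on the sphere, it is dense in $C^1(\mathbb P)$. Its quotient
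$$\mathcal A=\{f\circ\iota:f\in\mathcal A_0\}\subseteq\mathbb R[x][q^{-1}]$$
has $X$ as its set of real points.

*Step 2: bounded minorants of $V$.* Define elements of $\mathcal A_0$ by
$$\vartheta=\frac{\tau^2+\tau P(0)}{2\|(\tau,P)\|^2},\qquad V_N=\frac{\tau P(0)+P(0)^2}{2\|(\tau,P)\|^2}\sum_{i=0}^{2N-1}(1-\vartheta)^i.$$
Since $V\ge0$, we have $0<\vartheta\circ\iota\le1$. Moreover,
$$V-V_N\circ\iota=V\,(1-\vartheta\circ\iota)^{2N}.\tag{13}$$
So $V_N\circ\iota$ increases to $V$, locally uniformly. At points with $\tau=0$ we have $V_N=NP(0)^2/\|(0,P)\|^2$. In particular, on $X$ the functions $V_N$ are nonnegative and nondecreasing in $N$.

*Step 3: local certificates.* Choose a real $\chi\in C_c^\infty(\mathbb R^n)$ with $\int\chi^2=1$ and $\int|\nabla\chi|^2<\lambda'-\lambda$. Let $B$ be a closed ball with the support of $\chi$ in its interior. We claim that for each $\xi\in X$ there are $N$ and a smooth vector field $\varphi$ near $B$ with
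$$V_N(T_y\xi)+R(\varphi)(y)>\lambda'\qquad\text{for all }y\in B.\tag{14}$$

If $\xi=\iota(x)$, let $\psi>0$ be the Dirichlet ground state of $-\Delta+V(x+\cdot)$ on a larger ball, and put $\varphi=-\nabla\psi/\psi$. Then $V(x+y)+R(\varphi)(y)$ equals the Dirichlet eigenvalue, which is at least $\sigma_{\min}(H)$. So (14) holds for large $N$.

If $\xi=[0:P]$, the zero set $Z$ of $P$ in $B$ is compact and has measure zero. Choose a smooth function $f$ with $0\le f\le|\lambda'|+2$, equal to $|\lambda'|+2$ on $Z$ and supported in a small neighborhood of $Z$. Let $\varphi=\nabla\Gamma*f$, where $\Gamma$ is the fundamental solution of $\Delta$. Then $\operatorname{div}\varphi=f$. Since $\nabla\Gamma$ is locally integrable, $|\varphi|\le1$ on $B$ if the neighborhood is small enough. Hence $R(\varphi)>\lambda'$ near $Z$. On the rest of $B$, $V_N(T_y\xi)\to\infty$ uniformly. This proves the claim.

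Condition (14) is open in $\xi$, persists when $N$ increases, and is convex in $\varphi$. By compactness of $X$ and a partition of unity, there are a single $N$ and a smooth map $\varphi:\mathbb P\times B\to\mathbb R^n$ such that $\varphi(\xi,\cdot)$ satisfies (14) for every $\xi\in X$.

*Step 4: averaging.* Define a smooth map $\Phi:\mathbb P\to\mathbb R^n$ by
$$\Phi(\xi)=\int\chi(y)^2\,\varphi(T_{-y}\xi,y)\,dy.$$
Let $\operatorname{Div}\Phi(\xi)$ denote the divergence of $a\mapsto\Phi(T_a\xi)$ at $a=0$. We have $\Phi(T_a\xi)=\int\chi(y+a)^2\varphi(T_{-y}\xi,y+a)\,dy$ and $\int\chi\nabla\chi=0$. Therefore
$$\operatorname{Div}\Phi(\xi)=\int\chi^2\operatorname{div}\varphi+\int2\chi\nabla\chi\cdot(\varphi-\Phi(\xi)).$$
Here $\operatorname{div}$ acts on the second argument of $\varphi$, and both $\varphi$ and $\operatorname{div}\varphi$ are evaluated at $(T_{-y}\xi,y)$. The last integral is at least
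$$-\int|\nabla\chi|^2-\int\chi^2|\varphi-\Phi(\xi)|^2=-\int|\nabla\chi|^2-\int\chi^2|\varphi|^2+|\Phi(\xi)|^2.$$
Applying (14) at the points $T_{-y}\xi$, we obtain
$$V_N+\operatorname{Div}\Phi-|\Phi|^2-\lambda>0\qquad\text{on }X.\tag{15}$$

By density we may replace $\Phi$ by an element of $\mathcal A_0^n$ that still satisfies (15). The action is induced by linear maps, so $\operatorname{Div}\Phi\in\mathcal A_0$. Put $w=\Phi\circ\iota$. By Theorem 2(b), $V_N\circ\iota+R(w)-\lambda$ is a sum of squares in $\mathcal A$. By (1) and (13),
$$H-\lambda=\sum_j(\partial_j+w_j)^*(\partial_j+w_j)+\big(V_N\circ\iota+R(w)-\lambda\big)+V(1-\vartheta\circ\iota)^{2N}.$$
Multiplying on both sides by $q_0q^k$, for large $k$, turns each term into a sum of hermitian squares in $\mathcal W_n$. ∎

Let $\lambda_d$ be the upper bounds for $H$ obtained from the Gaussian vector state in [KMV25, Example 8 and Corollary 12]. They are generalized eigenvalues that decrease to $\sigma_{\min}(H)$.

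**Corollary 14.** *In the setting of Theorem 13, the intervals $[\gamma_d,\lambda_d]$ are nested and their intersection is $\{\sigma_{\min}(H)\}$.*

Thus, for every polynomial potential that is bounded below, the upper bound hierarchy has a stopping criterion backed by an algebraic certificate.

## 5 Examples

### 5.1 Denominators with real zeros

**Example 15.** Let $H=-\Delta+x_1^2-3$ on $\mathbb R^2$. The field $w=(x_1-1/x_1,\,0)$ satisfies $R(w)=3-x_1^2$. By (1), $x_1Hx_1$ is a sum of two hermitian squares. However, the spectrum of $H$ is $[-2,\infty)$. So the set $\Omega$ in Theorem 3(i) cannot be replaced by $\mathbb R^n$, even for polynomial potentials.

### 5.2 Calogero operators

**Example 16.** For $n\ge2$ and $g\in\mathbb R$, let
$$H_g=-\Delta+g\sum_{i<j}(x_i-x_j)^{-2}.$$
The rational field $w=-\frac12\nabla\log\prod_{i<j}|x_i-x_j|$ has $R(w)=\frac12\sum_{i<j}(x_i-x_j)^{-2}$. So $H_g$ is a sum of hermitian squares in $\mathcal Q_n$ for $g\ge-\frac12$.

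Rescaling at a generic point of the hyperplane $x_1=x_2$ produces the potential $g/(2t^2)$, where $t$ is the distance to that hyperplane. By Step 2 in the proof of Proposition 7, no denominators work for $g<-\frac12$. The threshold $g=-\frac12$ illustrates the borderline situation that Lemma 11 handles in general.

### 5.3 Potentials with flat directions

**Example 17.** The potential $x_1^2x_2^2$ and the Yang–Mills potentials $\sum_{i<j}\|[X_i,X_j]\|_2^2$ on tuples of hermitian matrices vanish on unbounded sets; see [Sim83] for the spectral theory of such operators. They are sums of squares, so Theorem 13 applies with $q_0=1$.

For the Motzkin potential $V=1-3x_1^2x_2^2+x_1^4x_2^2+x_1^2x_2^4$, it is well known that $(1+x_1^2+x_2^2)V$ is a sum of squares. Theorem 13 therefore applies with $q_0=1+x_1^2+x_2^2$.

## 6 Conclusion

For Schrödinger operators with real rational potentials and no magnetic field, Artin's theorem holds in every dimension: nonnegativity off a hypersurface is equivalent to being a sum of hermitian squares of fractions. For polynomial potentials bounded below, denominators without real zeros give semidefinite lower bounds that converge to the ground state energy.

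The problem of [SS12] for arbitrary elements of $\mathcal W_n$ is not settled here. Magnetic operators are a natural next case, since certificates of the form (1) do not detect the energy contributed by a magnetic field. We also give no degree bounds in Theorem 3 and no convergence rate in Theorem 13.
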